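# OBJECTIVE PERTURBATION AT ANY CONDITIONING: DIMENSION-FREE PRIVATE MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Median regression is a standard way to fit signals that contain outliers, and such signals are often personal. The algorithm DP-Smooth of Chen, Cao, Tang and Miao releases the minimizer of a smoothed median regression objective with a Gaussian linear term. It is claimed to satisfy $\mu$-Gaussian differential privacy for every ridge parameter $\lambda$ and smoothing parameter $\gamma$. We show that no algorithm can meet this claim, and that a logarithmic increase in the noise is enough to achieve it. Our algorithm DP-Nest is exactly $\mu$-GDP. Its output minimizes the objective plus a linear term that is dominated, in convex order and up to an arbitrarily small truncation error, by an isotropic Gaussian of scale $O(\mu^{-1}\log(2+1/(n\lambda\gamma\mu)))$. This scale does not depend on the dimension $d$, and the square root of the logarithm is necessary. Earlier guarantees require $n\lambda\gamma\mu\gtrsim1$, or lose a power of $1/(\lambda\gamma)$, or lose $\sqrt d$ in individual directions. The result extends to unpenalized median regression and, through a second algorithm DP-NestGD, to all smooth convex Lipschitz losses.

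***Index Terms*—** Differential Privacy, Median Regression, Objective Perturbation, Convex Order

## 1. INTRODUCTION

Measurements taken from people are often both sensitive and contaminated by gross errors. Chen, Cao, Tang and Miao [1], continuing [2], address the two problems together by studying median regression under Gaussian differential privacy (GDP) [3].

Let the records be $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$. Put $p=d+1$, $z_i=(1,X_i)$ and $\omega=(\beta_0,\beta)$. The objective is

$$L(\omega)=\frac1n\sum_{i=1}^n\rho_\gamma(Y_i-z_i^{\mathrm T}\omega)+\frac\lambda2\|\beta\|_2^2+\frac{\lambda_0}2\beta_0^2,\tag{1}$$

where $\rho_\gamma(x)=x^2/(2\gamma)$ for $|x|\le\gamma$ and $\rho_\gamma(x)=|x|-\gamma/2$ otherwise. Write $\lambda_*=\min(\lambda,\lambda_0)$.

DP-Smooth takes $\lambda_0=2/\sqrt n$ and minimizes $L(\omega)+b^{\mathrm T}\omega/n$ with $b\sim N(0,16\mu^{-2}I_p)$. Its appeal is that the estimating equations are disturbed by only $O(1/\mu)$ in each direction, whatever the dimension and conditioning. Theorem 3.2 of [1] asserts that it is $\mu$-GDP, and Theorem 3.3 of [1] bounds its error. The privacy argument, however, omits the Jacobian of the map from $b$ to the output.

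This is a known obstacle. The analyses of objective perturbation in [4, 5, 6, 7] pay for the Jacobian and, for (1), need $n\lambda_*\gamma\mu\gtrsim1$. The resulting loss for smoothed nondifferentiable objectives is discussed in [8]. Recursive regularization [9] and private localization [10] tolerate poor conditioning, and Arora et al. [11] use the former to obtain a nearly optimal Euclidean gradient norm. A Euclidean bound still allows an error of order $\sqrt d/\mu$ in a single equation.

We obtain the dimension-free guarantee at every conditioning, at a logarithmic price. As in [9, 11], we double the penalty in stages. The new step is to center each added penalty at an unreleased trial run of the *whole remaining algorithm*. The errors of the stages then form a martingale with Lipschitz increments.

## 2. BACKGROUND AND DEFINITIONS

We assume $\|X_i\|_2\le1$, which is weaker than the condition $\|X_i\|_1\le1$ of [1]. Labels are unrestricted unless a bound is stated. Unmarked norms are Euclidean or operator norms, $Z$ is a standard Gaussian vector, and $\Phi$ is the standard normal distribution function. The function $\psi=\rho_\gamma'$ is odd and nondecreasing, with values in $[-1,1]$.

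**Definition 2.1** ([3])**.** *Datasets are neighbors when they differ by the replacement of one record. A mechanism $\mathcal M$ is $\mu$-GDP if, for all neighbors $S,S'$ and all tests $0\le\phi\le1$,*

$$\Phi^{-1}\big(\mathbb E\phi(\mathcal M(S'))\big)\le\Phi^{-1}\big(\mathbb E\phi(\mathcal M(S))\big)+\mu.\tag{2}$$

Chaining (2) gives the parameter $k\mu$ for datasets that differ in $k$ records.

**Lemma 2.1** ([3])**.** *Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP. An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP. Post-processing preserves GDP.*

The next two definitions let us compare any algorithm with DP-Smooth.

**Definition 2.2.** *The perturbation of an output $\omega^*$ is $b=-n\nabla L(\omega^*)$. It is the unique vector for which $\omega^*$ minimizes $L(\omega)+b^{\mathrm T}\omega/n$.*

The perturbation measures accuracy and is not released. It also has a meaning without smoothing. Move every label whose residual is at most $\gamma$ in absolute value onto the fitted hyperplane. Then $\psi$ of each old residual is a subgradient of $|\cdot|$ at the new one. Hence $\omega^*$ exactly solves the absolute-loss problem for the moved labels, with the same $b$.

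**Definition 2.3** (convex order)**.** *We write $U\preceq V$ if $\mathbb E\Psi(U)\le\mathbb E\Psi(V)$ for every real-valued convex function $\Psi$.*

## 3. ALGORITHMS

We give two algorithms and state their guarantees. The proofs are in the Appendix.

### 3.1. Algorithm 1: DP-Nest

Let $0<\mu\le1$ and $\lambda,\lambda_0,\gamma>0$. Set

$$\Lambda_k=2^kn\lambda_*,\qquad T=\min\Big\{k\ge0:\Lambda_k\ge\frac{50}{\gamma\mu}\Big\},\qquad\sigma=\frac{13}\mu,$$

$$\sigma_k^2=\sigma^2\min\{(3/2)^k,T\}\quad(0\le k<T),\qquad\sigma_T=\sigma.$$

The function $f=nL-\frac{\Lambda_0}2\|\cdot\|^2$ is convex. Define

$$P_k(c)=\operatorname*{argmin}_\omega\Big\{f(\omega)+\frac{\Lambda_k}2\|\omega-c\|^2\Big\}.$$

Evaluating $P_k$ is a convex program of the same kind as DP-Smooth. As in [1], we assume it is solved exactly.

**Algorithm 1: DP-Nest**

> **Input:** the data, $\mu,\lambda,\lambda_0,\gamma$, and a depth $N\ge1$.
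>
> **Procedure** $A_k^N(c)$:
> 1. Draw a fresh $\xi\sim N(0,I_p)$.
> 2. If $k=T$, return $P_T(c+\sigma\xi/\Lambda_T)$.
> 3. If $N=0$, return $P_k(c)$.
> 4. Run a trial $w=A_k^{N-1}(c)$.
> 5. Put $c'=(c+w)/2+\sigma_k\xi/\Lambda_{k+1}$ and return the continuation $A_{k+1}^N(c')$.
>
> **Output:** $\omega^N=A_0^N(0)$.

When $T=0$ this is DP-Smooth with a different noise constant. As $N\to\infty$, the outputs converge to a limit $\omega^*$, which we call the output at depth $\infty$. Accuracy is stated for $\omega^*$, and Theorem 3.5 transfers it to a finite depth.

**Theorem 3.1.** *DP-Nest is $\mu$-GDP for all $\lambda,\lambda_0,\gamma>0$ and every depth $1\le N\le\infty$.*

The following is our main result.

**Theorem 3.2.** *For every dataset, the perturbation of $\omega^*$ satisfies*

$$b\preceq sZ,\qquad s=\frac{13}\mu\sqrt{1+8T^2}=O\Big(\frac1\mu\log\Big(2+\frac1{n\lambda_*\gamma\mu}\Big)\Big).\tag{3}$$

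*In particular, $\mathbb Eb=0$, and $\mathbb E\nu(b)\le s\,\mathbb E\nu(Z)$ for every norm $\nu$. With probability at least $1-\alpha$, $\|b\|_\infty\le s\sqrt{2\log(2p/\alpha)}$.*

Thus every guarantee for Gaussian objective perturbation that is proved by averaging a convex function of $b$ also holds for DP-Nest, with noise scale $s$.

**Theorem 3.3.** *Let $\hat\omega$ minimize $L$, and let $0<\alpha<1$.*

*(i) We have $\mathbb EL(\omega^*)-L(\hat\omega)\le338p/(n^2\mu^2\lambda_*)$. With probability at least $1-\alpha$,*

$$\|\omega^*-\hat\omega\|_1\le\frac{19\big(p+\sqrt{p\log(1/\alpha)}\big)}{n\mu\lambda_*}.$$

*(ii) Let $H$ be positive definite, put $\|v\|_H^2=v^{\mathrm T}Hv$, and let*

$$r>\frac{2s}n\Big(\sqrt{\operatorname{tr}H^{-1}}+\sqrt{2\|H^{-1}\|\log(1/\alpha)}\Big).$$

*If $L(\omega)\ge L(\hat\omega)+r^2/2$ whenever $\|\omega-\hat\omega\|_H=r$, then $\|\omega^*-\hat\omega\|_H<r$ with probability at least $1-\alpha$.*

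The bound in Theorem 3.3 of [1] is $16pt/(n\mu^2\lambda_*)$. Its proof uses $t$ as a quantile of $\|Z\|$, which is of order $\sqrt p$, although it is identified there with a Student quantile. Part (i) saves a factor of order $\sqrt p/\mu$ over the corrected bound. These worst-case orders are already attainable by other mechanisms, namely Gaussian output perturbation for the error and [12] for the risk. Part (i) shows that DP-Nest keeps them with no logarithmic loss.

Part (ii) replaces $\lambda_*$ by the curvature actually present in the data, leaving $\lambda_*$ only inside a logarithm. The algorithm does not need to know $H$.

The paper [1] suggests taking $\lambda=0$ in practice. We can give a guarantee for the unpenalized problem, even when the design is rank deficient.

**Theorem 3.4.** *Suppose $|Y_i|\le B$. Run DP-Nest with $\lambda=\lambda_0=1/(n^2B\mu^2)$, so that $s=O(\mu^{-1}\log(2+nB\mu/\gamma))$. The perturbation of $\omega^*$ for the unpenalized objective,*

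$$U=\sum_{i=1}^nz_i\,\psi(Y_i-z_i^{\mathrm T}\omega^*),$$

*satisfies $\|\mathbb EU\|\le\sqrt2/\mu$ and $U-\mathbb EU\preceq sZ$.*

For the ordinary median, $U$ is twice a smoothed rank error. Theorem 3.4 gives a logarithmic error for every unit linear combination of the $p$ regression equations.

**Theorem 3.5.** *Let $b^N$ and $U^N$ be defined from $\omega^N$ as $b$ and $U$ are from $\omega^*$. There is a coupling in which $b^N-b$ and $\Lambda_0(\omega^N-\omega^*)$ have root mean square norm at most*

$$3\sigma\sqrt{p(T+1)}\;4^T(2/3)^N.$$

*The same holds for $U^N-U$ when $\lambda=\lambda_0$. Computing $\omega^N$ takes $\binom{T+N}T$ convex programs.*

For $0<\theta<1$, a depth $N=O(1+T+\log(p/\theta))$ makes this error at most $\theta/\mu$. The number of programs is then polynomial in $p/\theta$ and $2+1/(n\lambda_*\gamma\mu)$. Truncation has no privacy cost.

### 3.2. Algorithm 2: DP-NestGD

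The second algorithm needs neither exact minimization nor a linear model. Let

$$L=\frac1n\sum_i\ell_i+\frac\lambda2\|\cdot\|^2,$$

where the loss $\ell_i$ of record $i$ is convex and $G$-Lipschitz on $\mathbb R^p$, with $K$-Lipschitz gradient and $K,\lambda>0$. Smoothed median regression has $G=\sqrt2$ and $K=2/\gamma$. For any $\mu>0$, put

$$f=\sum_i\ell_i,\qquad\Lambda_k=2^kn\lambda,\qquad T=\lceil\log_2(1+K/\lambda)\rceil,\qquad\sigma_k=\sigma=4G\sqrt T/\mu.$$

**Algorithm 2: DP-NestGD**

> Run Algorithm 1 with these parameters and three changes.
> - In line 2, return $c-\nabla f(c)/(\Lambda_T-\Lambda_0)$.
> - In line 3, return $c$.
> - Output the argument $c$ of the last call to $A_T^N$.

**Theorem 3.6.** *DP-NestGD is $\mu$-GDP at every depth. At depth $\infty$, its perturbation satisfies $b\preceq(12GT/\mu)Z$. At depth $N$, it uses at most $\binom{T+N}T$ evaluations of $\nabla f$, and under a suitable coupling*

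$$(\mathbb E\|b^N-b\|^2)^{1/2}\le3(\sigma\sqrt p+nG)\,4^T(2/3)^N.$$

## 4. LOWER BOUND AND COMPARISON

Some dependence on the conditioning is unavoidable, even under the data restrictions of [1].

**Theorem 4.1.** *Consider (1) with $d\ge1$, $0<\mu\le1$ and $\lambda,\lambda_0\ge0$. Put $R=\min\{B,1/(2n\lambda\mu)\}$, with $R=B$ if $\lambda=0$. Let $M$ be an integer with $50\le M\le R/(2\gamma)$. Put $q=\Phi^{-1}(1-1/M)$ and suppose $n\ge3dq/\mu$. For every $\mu$-GDP mechanism there is a dataset with $\|X_i\|_1\le1$ and $|Y_i|\le B$ on which*

$$\mathbb E\|b\|_1\ge\frac{dq}{8\mu}.$$

*Hence a guarantee $b\preceq sZ$ for all such datasets forces $s\ge q/(16\mu)$, where $q\asymp\sqrt{\log M}$.*

DP-Smooth has $\mathbb E\|b\|_1\le8d/\mu$ for all parameters. Choose $M$ with $q>64$, then $n$ large, and then $\gamma$ small. This shows that Theorem 3.2 of [1] is false as stated.

When $\lambda\le\lambda_0$, $B\ge1/(2n\lambda\mu)$ and $T$ is large, we can take $M\asymp2^T$. For $n\gtrsim d\sqrt T/\mu$, the best possible scale therefore lies between constant multiples of $\sqrt T/\mu$ and $T/\mu$.

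**Table 1.** Guaranteed size of $v^{\mathrm T}b$ for a fixed unit vector $v$, with $\lambda_0=\lambda\le1/\gamma$.

| Method | Size | Restriction |
|---|---|---|
| Objective perturbation [5, 6, 7] | $1/\mu$ | $n\lambda\gamma\mu\gtrsim1$ |
| Regularized exponential mechanism [12] | $1/(\mu\sqrt{\lambda\gamma})$ | none |
| Recursive regularization [11] | $\sqrt d\cdot\mathrm{polylog}/\mu$ | none |
| **DP-Nest** | $\log(2+1/(n\lambda\gamma\mu))/\mu$ | none |

In the first and third rows, $(\varepsilon,\delta)$ results are written with $\mu$ in place of $\varepsilon$, and factors in $\delta$ are dropped. The second row follows from the calibration in [12] and the identity $\operatorname{Cov}(\nabla V)=\mathbb E\nabla^2V$ under a density proportional to $e^{-V}$. The third row is the privacy term of a Euclidean bound. Our gain over it is in individual directions and in norms such as $\ell_\infty$; in the Euclidean norm both bounds have order $\sqrt d/\mu$ up to logarithms.

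## 5. CONCLUSION

The dimension-free accuracy of Gaussian objective perturbation can be obtained under exact GDP with arbitrarily weak smoothing and regularization. The price is one logarithm, and at least its square root must be paid. We have not closed the gap between these two bounds. The results are theoretical, and neither the constants nor the polynomial running time have been optimized.

## 7. APPENDIX

### 7.1. Details of DP-Nest

Call a random vector *$\ell$-regular* if it is an $L^2$ limit of $\ell$-Lipschitz functions of finitely many independent standard normal variables. Applying an $a$-Lipschitz map gives an $a\ell$-regular vector. If an $\ell$-regular and an $\ell'$-regular vector use disjoint sets of variables, their sum is $\sqrt{\ell^2+\ell'^2}$-regular.

The first lemma is classical. Its proof follows the stochastic integral method of Maurey and Pisier [13].

**Lemma 7.1.** *If $V$ is $\ell$-regular, then $V-\mathbb EV\preceq\ell Z$.*

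*Proof.* Every real convex function is an increasing limit of Lipschitz convex functions, so we may take $\Psi$ Lipschitz. By $L^2$ approximation we may then take $V=F(W_1)$, with $F$ an $\ell$-Lipschitz map and $W$ a Brownian motion.

Apply Itô's formula to the heat extension of $F$. This gives $V-\mathbb EV=\int_0^1J_t\,dW_t$ with $\|J_t\|\le\ell$. For an independent Brownian motion $W'$, let

$$V'=\int_0^1(\ell^2I-J_tJ_t^{\mathrm T})^{1/2}\,dW'_t.$$

By Lévy's characterization, both vectors $V-\mathbb EV\pm V'$ have law $N(0,\ell^2I)$. Their midpoint is $V-\mathbb EV$, so convexity of $\Psi$ finishes the proof. □

We place all depths and datasets on one probability space. Take independent vectors $\xi_u\sim N(0,I_p)$ indexed by finite binary words. The first call has the empty address. A call at address $u$ uses $\xi_u$, its trial has address $u0$, and its continuation has address $u1$.

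At a fixed level $k$, increasing $N$ alternates a Gaussian step with a more strongly regularized subproblem. This resembles the proximal sampler [14], although we do not use its analysis.

Put $\Delta=2\sqrt2$ and $D=\sigma\sqrt{p(T+1)}$.

**Lemma 7.2.** *For $0\le k\le T$ and finite $N\ge0$, the following hold.*

*(a) For fixed noise, $A_k^N$ is 1-Lipschitz in $c$.*

*(b) For fixed noise and $c$, replacing a record changes $A_k^N(c)$ by at most $\Delta/\Lambda_k$.*

*(c) For fixed $c$, $A_k^N(c)$ is $(\sigma_k/\Lambda_k)$-Lipschitz in the noise.*

*(d) $e_k^N:=\Lambda_k\sup_c\|A_k^{N+1}(c)-A_k^N(c)\|_{L^2}\le D\,2^{T-k}(2/3)^N$.*

*Proof.* The proximal map $P_k$ and the map $I-P_k$ are both 1-Lipschitz. Since $\|z_i\|\le\sqrt2$, replacing a record changes $\nabla f$ by at most $\Delta$. By strong convexity it changes $P_k(c)$ by at most $\Delta/\Lambda_k$. This proves (a)–(c) when $k=T$ or $N=0$.

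Otherwise we use induction on $N+T-k$. For (a), the map $c\mapsto c'$ is 1-Lipschitz, and so is the continuation. For (b), the trial moves $c'$ by at most $\Delta/(2\Lambda_k)$, and the continuation adds at most $\Delta/\Lambda_{k+1}=\Delta/(2\Lambda_k)$.

For (c), the trial, the fresh vector and the continuation use disjoint noise. Their Lipschitz constants are at most $\sigma_k$, $\sigma_k$ and $\sigma_{k+1}$, each divided by $2\Lambda_k$. Since $\sigma_{k+1}^2\le2\sigma_k^2$, Cauchy–Schwarz gives the joint constant

$$\frac{\sqrt{2\sigma_k^2+\sigma_{k+1}^2}}{2\Lambda_k}\le\frac{\sigma_k}{\Lambda_k}.$$

For (d), we have $e_T^N=0$. For $k<T$, the optimality condition for $P_k$ shows that $P_k(c)=P_{k+1}\big((c+P_k(c))/2\big)$. Hence

$$\sup_c\|A_k^1(c)-P_k(c)\|_{L^2}\le\sup_c\|A_{k+1}^1(c)-P_{k+1}(c)\|_{L^2}+\frac{\sigma_k\sqrt p}{\Lambda_{k+1}}.$$

At level $T$ the supremum is at most $\sigma\sqrt p/\Lambda_T$. As $\sigma_k\sqrt p\le D$, backward induction gives $e_k^0\le D$.

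Now let $N\ge1$ and $k<T$. Change first the depth of the continuation and then that of the trial. The center $c'$ is independent of the continuation's noise, so (a) gives

$$e_k^N\le\tfrac12e_{k+1}^N+\tfrac12e_k^{N-1}.$$

The claimed bound is preserved because $\frac12\cdot\frac12+\frac12\cdot\frac32=1$. □

By (d), $A_k^N(c)$ converges in $L^2$ and almost surely for each $c$. By (a) and density of the rational points, it almost surely converges for all $c$ at once. The limit $A_k$ satisfies (a) and (b), and $A_k(c)$ is $(\sigma_k/\Lambda_k)$-regular. It also satisfies lines 4 and 5 of Algorithm 1 with the superscripts removed.

Follow the chain of continuations from the first call, at addresses $1^k$. Denote its centers, trials and fresh vectors by $c_k$, $w_k$ and $\xi_k$. Then $c_0=0$ and

$$\Lambda_{k+1}c_{k+1}=\Lambda_kc_k+\Lambda_kw_k+\sigma_k\xi_k\qquad(k<T),\tag{4}$$

$$\nabla f(\omega^*)+\Lambda_T\omega^*=\Lambda_Tc_T+\sigma\xi_T.\tag{5}$$

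Since $\Lambda_T=\Lambda_0+\sum_{k<T}\Lambda_k$, these equations combine into

$$-b=\nabla f(\omega^*)+\Lambda_0\omega^*=\sum_{k\le T}\sigma_k\xi_k+\sum_{k<T}\Lambda_k(w_k-\omega^*).\tag{6}$$

Let $\mathcal F_k$ be generated by the vectors $\xi_j$ and the noise of the trials $w_j$, for $j<k$. Both $w_k$ and $\omega^*$ are runs of $A_k(c_k)$ on noise independent of $\mathcal F_k$. Therefore

$$w_k\text{ and }\omega^*\text{ have the same conditional law given }\mathcal F_k.\tag{7}$$

The last stage is ordinary objective perturbation with a strong penalty. The density estimate below follows [4, 6], and we convert it to GDP.

**Lemma 7.3.** *For fixed $c$, releasing $P_T(c+\sigma\xi/\Lambda_T)$ is $(8\sqrt2/\sigma)$-GDP.*

*Proof.* Put $a=\sqrt2/\sigma\le0.11$ and $\kappa=2/(\gamma\Lambda_T)\le\mu/25\le0.37a$. A replacement deletes one loss term and inserts another, with the penalty unchanged. It is therefore enough to prove (2), with parameter $4a$, for one insertion or deletion.

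Let $F_1,F_2$ be the two functions $f+\frac{\Lambda_T}2\|\cdot-c\|^2$, in either order. Let $z$ be the covariate vector of the differing term. The output solves $\nabla F_j(\omega)=\sigma\xi$, and $\nabla F_j$ is a bi-Lipschitz bijection. Its law $Q_j$ thus has density $\varphi_\sigma(\nabla F_j)\det\nabla^2F_j$, where $\varphi_\sigma$ is the $N(0,\sigma^2I)$ density.

At each point the gradients differ by $tz$ for some $|t|\le1$. Almost everywhere, the Hessians are at least $\Lambda_TI$ and differ by $0$ or $\pm zz^{\mathrm T}/\gamma$. The determinant ratio is at most $1+\kappa$, so

$$\frac{dQ_2}{dQ_1}\le e^{\kappa+a|W|},\qquad W=\frac{z^{\mathrm T}\nabla F_1(\omega)}{\sigma\|z\|}\sim N(0,1)\text{ under }Q_1.$$

Write $\bar\Phi=1-\Phi$. Let a test have $Q_1\phi=\alpha\in(0,1/2]$, and define $0\le x<y$ by $\alpha=\bar\Phi(x)=2\bar\Phi(y)$. The density bound increases with $|W|$, so

$$Q_2\phi\le e^\kappa\,\mathbb E\big[e^{a|W|}\mathbf 1\{|W|>y\}\big]=2e^{\kappa+a^2/2}\,\bar\Phi(y-a).$$

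The normal hazard $h=-(\log\bar\Phi)'$ is increasing and 1-Lipschitz, with $h(0)=\sqrt{2/\pi}$. From $\int_x^yh=\log2$ we get $y-x\le0.87$. Thus

$$\log\frac{Q_2\phi}\alpha\le\kappa+\frac{a^2}2+a\big(h(x)+0.87\big),\qquad\log\frac{\bar\Phi(x-4a)}\alpha\ge4ah(x)-8a^2.$$

The second right-hand side exceeds the first by at least $a(3h(0)-8.5a-1.24)>0$. Hence $Q_2\phi\le\Phi(\Phi^{-1}(\alpha)+4a)$, which is (2).

The case $\alpha=0$ follows from absolute continuity. If $Q_2\phi>Q_1\phi>1/2$, apply the proved case to $1-\phi$ with the two laws exchanged. If $Q_2\phi\le Q_1\phi$, there is nothing to prove. □

**Proof of Theorem 3.1**

Reveal the noise vectors used inside the trials $w_0,\dots,w_{T-1}$. They are independent of the data and of $\xi_0,\dots,\xi_T$, so this release is $0$-GDP.

Given these vectors and $c_k$, Lemma 7.2(b) shows that $(c_k+w_k)/2$ has sensitivity $\Delta/\Lambda_{k+1}$. Releasing $c_{k+1}$ is therefore $(\Delta/\sigma_k)$-GDP. By Lemmas 2.1 and 7.3, releasing all the centers and the output has squared privacy parameter at most

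$$\sum_{k<T}\frac8{\sigma_k^2}+\frac{128}{\sigma^2}\le\frac{8(3+1)+128}{\sigma^2}=\frac{160}{169}\,\mu^2.$$

The argument applies at every finite depth and at depth $\infty$. □

**Proof of Theorem 3.2**

Let $a_k(c)=\mathbb EA_k(c)$, which is 1-Lipschitz. Put $m_k=a_k(c_k)=\mathbb E[\omega^*\mid\mathcal F_k]$. For $\tau\in\{0,\Lambda_0\}$, define

$$V_k=\Lambda_kc_k-(\Lambda_k-\tau)m_k\quad(0\le k\le T),\qquad V_{T+1}=\nabla f(\omega^*)+\tau\omega^*.$$

*The sequence is a martingale.* For $k<T$, (7) gives $\mathbb E[w_k\mid\mathcal F_k]=m_k$. Also $\mathbb E[m_{k+1}\mid\mathcal F_k]=m_k$. By (4),

$$\mathbb E[V_{k+1}\mid\mathcal F_k]=\Lambda_kc_k+\Lambda_km_k-(2\Lambda_k-\tau)m_k=V_k.$$

Equation (5) gives $\mathbb E[V_{T+1}\mid\mathcal F_T]=V_T$.

*Its increments are regular.* Condition on $\mathcal F_k$ with $k<T$. By (4) and Lemma 7.2(c), $\Lambda_{k+1}c_{k+1}$ is $\sqrt2\sigma_k$-regular. The vector $V_{k+1}$ is a 2-Lipschitz function of it, and so is $\sqrt8\sigma_k$-regular.

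For the last step, put $\tilde c=c_T+\sigma\xi_T/\Lambda_T$. By (5),

$$V_{T+1}=\tau\tilde c+(\Lambda_T-\tau)\big(\tilde c-P_T(\tilde c)\big).\tag{8}$$

This is $\Lambda_T$-Lipschitz in $\tilde c$, so it is $\sigma$-regular given $\mathcal F_T$.

*Summing the increments.* Put $v_k=\sqrt8\sigma_k$ for $k<T$, and $v_T=\sigma$. For Lipschitz convex $\Psi$, Lemma 7.1 gives

$$\mathbb E[\Psi(V_{k+1})\mid\mathcal F_k]\le\mathbb E_Z\Psi(V_k+v_kZ).$$

The function $x\mapsto\mathbb E\Psi(x+v_kZ)$ is again Lipschitz and convex, so we can iterate from $k=T$ down to $0$. Since $\sum_kv_k^2\le\sigma^2(1+8T^2)=s^2$, we obtain

$$\nabla f(\omega^*)+\tau\omega^*+(\Lambda_0-\tau)\,\mathbb E\omega^*=V_{T+1}-V_0\preceq sZ.\tag{9}$$

Taking $\tau=\Lambda_0$ and using the symmetry of $Z$ proves (3).

Linear functions and norms are convex, which gives the statements about expectations. The functions $e^{\pm tb_j}$ are also convex. Chernoff's inequality and a union bound then give the bound on $\|b\|_\infty$. □

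**Proof of Theorem 3.3**

(i) By convexity and strong convexity, both $n(L(\omega^*)-L(\hat\omega))$ and $\Lambda_0\|\omega^*-\hat\omega\|^2$ are at most $\langle-b,\omega^*-\hat\omega\rangle$. Since $\mathbb Eb=0$, this has expectation $\mathbb E\langle-b,\omega^*\rangle$.

Insert (6). By (7) and Cauchy–Schwarz, $\mathbb E\langle w_k-\omega^*,\omega^*\rangle\le0$.

With the other noise fixed, $\omega^*$ is Lipschitz in $\xi_k$. The constant is $\sigma_k/\Lambda_{k+1}$ for $k<T$ and $\sigma/\Lambda_T$ for $k=T$. Subtracting the value of $\omega^*$ at $\xi_k=0$ shows that $\mathbb E\langle\xi_k,\omega^*\rangle$ is at most $p$ times this constant. Therefore

$$\mathbb E\langle-b,\omega^*\rangle\le\frac{p\sigma^2}{\Lambda_0}\Big(\frac12\sum_{k<T}(3/4)^k+2^{-T}\Big)\le\frac{2p\sigma^2}{\Lambda_0}.$$

This gives the risk bound, and also $\mathbb E\|\omega^*-\hat\omega\|\le\sigma\sqrt{2p}/\Lambda_0$.

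The variable $\|\omega^*-\hat\omega\|$ is $(\sigma/\Lambda_0)$-regular, because $\sigma_0=\sigma$. By Lemma 7.1 and Chernoff's inequality, with probability at least $1-\alpha$ it is at most

$$\frac\sigma{\Lambda_0}\Big(\sqrt{2p}+\sqrt{2\log(1/\alpha)}\Big).$$

Multiply by $\sqrt p$ and use $13\sqrt2<19$.

(ii) Apply (3) to the convex function $\exp(t\|\cdot\|_{H^{-1}})$, $t>0$. The variable $\|Z\|_{H^{-1}}$ is $\|H^{-1}\|^{1/2}$-regular and has mean at most $\sqrt{\operatorname{tr}H^{-1}}$. Lemma 7.1 and Chernoff's inequality give $\|b\|_{H^{-1}}/n<r/2$ with probability at least $1-\alpha$.

On this event, the convex function $L(\omega)+b^{\mathrm T}\omega/n$ is strictly larger on the sphere $\|\omega-\hat\omega\|_H=r$ than at $\hat\omega$. Its minimizer $\omega^*$ therefore lies inside the sphere. □

**Proof of Theorem 3.4**

Here $f$ is the unpenalized sum of losses, $U=-\nabla f(\omega^*)$ and $\Lambda_0=1/(nB\mu^2)$. Taking $\tau=0$ in (9) gives $\mathbb EU=\Lambda_0\mathbb E\omega^*$ and $U-\mathbb EU\preceq sZ$. It remains to bound $\mathbb E\omega^*$.

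Run the algorithm with the same noise and covariates but with all labels zero. Denote the resulting objects by $f^\circ$, $w_k^\circ$ and $\omega^\circ$. The function $f^\circ$ is even, so its proximal maps are odd. By induction $\omega^\circ$ is an odd function of the noise, and hence $\mathbb E\omega^\circ=0$.

Put $\delta=\omega^*-\omega^\circ$ and $\delta_k=w_k-w_k^\circ$. The argument for (7) applies to the pair of runs, so $\delta_k$ and $\delta$ have the same law. Subtracting the two versions of (6) gives

$$\mathbb E\langle\nabla f(\omega^*)-\nabla f^\circ(\omega^\circ),\delta\rangle+\Lambda_0\mathbb E\|\delta\|^2=\sum_{k<T}\Lambda_k\mathbb E\langle\delta_k-\delta,\delta\rangle\le0.$$

Let $u_i=z_i^{\mathrm T}\omega^*-Y_i$ and $u_i^\circ=z_i^{\mathrm T}\omega^\circ$. Since $\psi$ is nondecreasing and bounded by 1,

$$\langle\nabla f(\omega^*)-\nabla f^\circ(\omega^\circ),\delta\rangle=\sum_i\big(\psi(u_i)-\psi(u_i^\circ)\big)(u_i-u_i^\circ+Y_i)\ge-2nB.$$

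Thus $\Lambda_0\mathbb E\|\delta\|^2\le2nB$, and $\|\mathbb EU\|=\Lambda_0\|\mathbb E\delta\|\le\sqrt{2nB\Lambda_0}=\sqrt2/\mu$. □

**Proof of Theorem 3.5**

Summing Lemma 7.2(d) over depths gives

$$\sup_c\|A_k^{N-1}(c)-A_k(c)\|_{L^2}\le\frac{9D\,2^T4^{-k}(2/3)^N}{2\Lambda_0}.$$

Let $c_k^N$ be the centers at depth $N$. By Lemma 7.2(a),

$$\|c_{k+1}^N-c_{k+1}\|\le\|c_k^N-c_k\|+\tfrac12\|A_k^{N-1}(c_k)-A_k(c_k)\|.$$

The last term uses the noise of trial $k$, which is independent of $c_k$. Summing over $k$ yields

$$\Lambda_T\|c_T^N-c_T\|_{L^2}\le3D\,4^T(2/3)^N.\tag{10}$$

By (8), the vectors $b$ and $\nabla f(\omega^*)$ are $\Lambda_T$-Lipschitz in $c_T$. So is $\Lambda_0\omega^*$. This proves the error bounds.

Let $C(j,N)$ count the programs solved by $A_{T-j}^N$. Then $C(0,N)=C(j,0)=1$ and $C(j,N)=C(j,N-1)+C(j-1,N)$. Hence $C(T,N)=\binom{T+N}T$. □

### 7.2. Details of DP-NestGD

**Proof of Theorem 3.6**

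The choice of $T\ge1$ gives $\Lambda_T-\Lambda_0\ge\max\{nK,\Lambda_T/2\}$. The new line 2 is thus a gradient step of size at most $1/(nK)$ on a convex function with $nK$-Lipschitz gradient. It is 1-Lipschitz and has sensitivity at most $4G/\Lambda_T$. The new line 3 is the identity. Neither line uses noise, so the induction for Lemma 7.2(a)–(c) holds with $\Delta=4G$.

At depth 1 every trial returns its argument. For $k<T$, $A_k^1(c)$ therefore adds $\sum_{j=k}^{T-1}\sigma\xi_j/\Lambda_{j+1}$ to $c$ and takes one gradient step. Since $\|\nabla f\|\le nG$ and $\Lambda_k\le\Lambda_T-\Lambda_0$, we get $e_k^0\le\sigma\sqrt p+nG$. Lemma 7.2(d), the construction of the limit, and (4), (7) and (10) now hold with $D=\sigma\sqrt p+nG$. In (7), $\omega^*$ is read as $A_0(0)$.

The output is $c_T$. It is obtained from $T$ adaptive Gaussian releases, each with parameter $\Delta/\sigma=\mu/\sqrt T$. Hence it is $\mu$-GDP.

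Use the martingale $V_0,\dots,V_T$ from the proof of Theorem 3.2, with $\tau=\Lambda_0$. We have $V_0=0$ and

$$V_T=\Lambda_Tc_T-(\Lambda_T-\Lambda_0)\Big(c_T-\frac{\nabla f(c_T)}{\Lambda_T-\Lambda_0}\Big)=n\nabla L(c_T)=-b.$$

Its $T$ increments are conditionally $\sqrt8\sigma$-regular. Thus $b\preceq\sqrt{8T}\,\sigma Z$, and $\sqrt{8T}\,\sigma\le12GT/\mu$.

Finally, $n\nabla L$ is $\Lambda_T$-Lipschitz, so (10) gives the truncation bound. The count of calls is unchanged. □

### 7.3. Details of the lower bound

**Proof of Theorem 4.1**

We apply the packing method [15, 16] in each coordinate. Since $M\ge50$, we have $q>2$. Put $k=\lfloor q/\mu\rfloor$, so that $k\ge q/(2\mu)\ge1/\mu$ and $n\ge3dk$.

Choose a set $\Gamma\subset[-R,R]$ of $M$ points spaced $4\gamma$ apart. For $y\in\Gamma^d$, let $S_y$ contain $k$ copies of $(e_j,y_j)$ for each $j$, where $e_j$ is the $j$th basis vector. Its other $n-dk$ records are $(0,0)$.

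We claim that every output satisfies

$$\|b\|_1\ge\frac k2\,\#\{j:|\beta_j-y_j|\ge2\gamma\}.\tag{11}$$

If $\beta_0\ge\gamma$, the intercept derivative of $nL$ is at least $(n-dk)-dk\ge dk$, which gives (11). The case $\beta_0\le-\gamma$ is symmetric. If $|\beta_0|<\gamma$ and $\beta_j-y_j\ge2\gamma$, then

$$n\,\partial_{\beta_j}L=k+n\lambda\beta_j\ge k-n\lambda R\ge k/2.$$

The case $\beta_j-y_j\le-2\gamma$ is again symmetric. This proves (11).

Fix $j$ and all coordinates of $y$ other than $y_j$. Let $Q_t$ be the output law when $y_j=t$, and fix $t_0\in\Gamma$. The events $E_t=\{|\beta_j-t|<2\gamma\}$, $t\in\Gamma$, are disjoint. The corresponding datasets differ in at most $k$ records. The map $u\mapsto\Phi(\Phi^{-1}(u)+k\mu)$ is increasing and concave, so (2) gives

$$\frac1M\sum_{t\in\Gamma}Q_t(E_t)\le\frac1M\sum_{t\in\Gamma}\Phi\big(\Phi^{-1}(Q_{t_0}(E_t))+k\mu\big)\le\Phi(-q+k\mu)\le\frac12.$$

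For uniform $y\in\Gamma^d$, the count in (11) therefore has mean at least $d/2$. Some $y$ then has $\mathbb E\|b\|_1\ge dk/4\ge dq/(8\mu)$.

If $b\preceq sZ$, then $\mathbb E\|b\|_1\le ps\le2ds$, and so $s\ge q/(16\mu)$. □
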